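\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\lb}{\mathsf{LB}}
\newcommand{\ub}{\mathsf{UB}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\PNP}{\mathsf{P}=\mathsf{NP}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Competing with Randomized Defenders\\ on a Network with Shared Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the network defending problem of Li, Tran-Thanh and Wu, in which neighboring nodes share resource and an attack may spread beyond its target. We ask how much additional resource a polynomial-time defender needs to come within a fixed factor $\lambda>1$ of the expected loss of the best \emph{randomized} defender. Assuming $\mathsf{P}\neq\mathsf{NP}$, we determine the optimal constant. Let $c=1$ if attacks do not spread, and $c=2$ in general. If every realized allocation must respect the budget, the optimal resource factor is $c\lambda/(\lambda-1)$, and a deterministic allocation attains it. If the budget need only hold in expectation, the optimal factor is $c\lambda\ln(\lambda/(\lambda-1))$. For $\lambda=1$, the optimal factor on networks of maximum degree $\Delta$ is $\Theta(\log\Delta)$, provided that attacks do not spread or the budget is in expectation. Finally, when no resource is shared and the budget is in expectation, we compute an optimal randomized strategy in polynomial time.
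\end{abstract}

\section{Introduction}

Network security games ask how a limited defending resource should be divided among the nodes of a graph. Li, Tran-Thanh and Wu~\cite{LTW20} introduced a version with two kinds of interaction between neighbors. Resource placed at a node is partly \emph{shared} with its neighbors. An attack on a node that meets a lower threshold of defence, but not an upper one, \emph{spreads} to its neighbors. They solved the problem exactly when there is no spreading (the single threshold model) and when there is no sharing (the isolated model). In general, they showed that twice the resource suffices to match the best allocation in polynomial time.

The benchmark in these results is a fixed allocation that the attacker can inspect. A defender who draws the allocation at random may do much better.

\begin{example}
Each of $n$ districts has value $1$ and needs one patrol, and $n-1$ patrols are available. Every fixed allocation loses $1$. Leaving a random district unguarded reduces the expected loss to $1/n$.
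\end{example}

The total amount of resource may also be random.

\begin{example}
A city that hires guards by the day out of a yearly budget can mix many quiet days with a few unannounced large operations. Only its average spending is limited.
\end{example}

In this paper we ask how much additional resource an efficient defender needs to compete with the best randomized one. We also ask which of the two interactions is responsible for this price.

\subsection{Related Work}

Mixed strategies are standard in security games with indivisible resources~\cite{KCP10,BCM11}, including games in which a resource also protects neighboring targets~\cite{GAV15}. The closest work to ours is that of Bai et al.~\cite{BLY22}, who study mixed strategies for a divisible resource with one requirement per target. They prove that the exact problem is \NP-hard, bound its optimum from both sides, and give a practical algorithm with small support. To our knowledge, no approximation threshold was known for mixed strategies with sharing, and they have not been studied in the two-threshold model. Budgets that hold in expectation are the defining feature of General Lotto games~\cite{Har08}. Their network versions~\cite{APM23,SP26} concern equilibrium values against an attacker who also allocates resource.

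For pure strategies in a model with reallocation, Bai et al.~\cite{BLY21} obtain a $(\frac{1}{1-\epsilon},\frac1\epsilon)$ bi-criteria approximation, and exclude $(2-\delta,2-\delta)$ under the Unique Games Conjecture. The same trade-off appears in chance-constrained covering~\cite{XA20}, and goes back to the filtering of Lin and Vitter~\cite{LV92}. Our algorithms for $\lambda>1$ use this filtering and Goemans' idea of a random cutoff (see~\cite[Section~5.7]{WS11}). Our main contribution in that range is to prove that the resulting curves are optimal at every point, assuming only $\mathsf{P}\ne\mathsf{NP}$.

The reductions start from Label Cover. They are related to those for set cover~\cite{Fei98} and for learning halfspaces~\cite{FGRW12}. The use of many scales to obtain a logarithmic gap is familiar from unique coverage~\cite{DFHS08}.

\subsection{Our Results}

A budget is \emph{strict} if it bounds every realized allocation, and \emph{average} if it bounds the expected total. Under either rule, a \emph{$(\lambda,k)$-approximation} is a polynomial-time algorithm that uses budget $kR$ and loses at most $\lambda$ times as much as any mixed strategy with budget $R$. Throughout the paper,
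\[
c=1\ \text{ in the single threshold model},\qquad c=2\ \text{ in the general model}.
\]

We first show that under an average budget, spreading alone costs nothing.

\begin{theorem}[Isolated Model]\label{th:isolated}
In the isolated model with an average budget, an optimal mixed strategy can be computed in polynomial time.
\end{theorem}

Sharing behaves differently, although the single threshold model is just as easy for pure strategies. The next two theorems give the exact price of sharing, and show that adding spreading doubles it.

\begin{theorem}[Strict Budget]\label{th:strict}
Fix a rational $\lambda>1$. Under a strict budget, there is a $(\lambda,k)$-approximation with
\[
k=\frac{c\lambda}{\lambda-1}
\]
that always outputs a pure strategy. Unless $\PNP$, no smaller constant $k$ is possible, even for algorithms that output mixed strategies.
\end{theorem}

\begin{theorem}[Average Budget]\label{th:average}
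Fix a rational $\lambda>1$. Under an average budget, there is a $(\lambda,k)$-approximation with
\[
k=c\lambda\ln\frac{\lambda}{\lambda-1}.
\]
Unless $\PNP$, no smaller constant $k$ is possible.
\end{theorem}

Thus, under a strict budget and for fixed $\lambda>1$, an efficient defender cannot improve the worst-case constant by randomizing, even though the benchmark randomizes. Both curves diverge as $\lambda\to1$, so no constant augmentation matches the optimal loss. The right factor then depends on the maximum degree $\Delta\ge2$ of the network.

\begin{theorem}[No Extra Loss]\label{th:log}
There is a $(1,O(\log\Delta))$-approximation for the general model under an average budget, and for the single threshold model under a strict budget.

Conversely, there is an absolute constant $\gamma>0$ such that the following holds for every sufficiently large fixed $\Delta$. Unless $\PNP$, single threshold networks of maximum degree at most $\Delta$ admit no $(1,\gamma\log\Delta)$-approximation under either budget rule.
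\end{theorem}

All our lower bounds hold with thresholds in $\{0,1\}$ and edge weights in $[0,1]$. They concern the mixed benchmark, and make no claim about the pure benchmark of~\cite{LTW20}.

\section{Model Description}

We use the model of~\cite{LTW20}. The network is a connected undirected graph $G(V,E)$ with edge weights $w_{uv}\ge0$. Node $u$ has thresholds $0\le\lb_u\le\ub_u$ and values $0\le g'_u\le g_u$. The budget is $R>0$, and all data are rational. We write $N[u]$ for $u$ together with its neighbors, and set $w_{uu}=1$ and $D=\Delta+1$.

A \emph{pure strategy} is a vector $r\in\mathbb{R}_{\ge0}^V$, with total $|r|=\sum_u r_u$. It gives node $u$ the \emph{defending power} $p_u=p_u(r)=\sum_{v\in N[u]}w_{uv}r_v$. An attack on $u$ gains $g_u$ if $p_u<\lb_u$. It gains $g'_u$ if $\lb_u\le p_u<\ub_u$ and some neighbor $v$ has $p_v<\lb_v$. Otherwise it gains nothing. Equivalently, the gain is
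\begin{equation}\label{eq:loss}
\loss_u(r)=(g_u-g'_u)\,\one[p_u<\lb_u]+g'_u\,\one[p_u<\ub_u\text{ and }\exists v\in N[u]:p_v<\lb_v].
\end{equation}
We call $u$ \emph{safe} if $\loss_u(r)=0$. The model is \emph{single threshold} if $\lb_u=\ub_u$ for all nodes, and \emph{isolated} if all edges have weight $0$.

\begin{definition}[Mixed Strategy]
A mixed strategy is a finitely supported distribution over pure strategies. Its \emph{defending result} is $\max_u\E\,\loss_u(r)$. It has \emph{strict budget} $R$ if $|r|\le R$ always, and \emph{average budget} $R$ if $\E|r|\le R$.
\end{definition}

In other words, the attacker knows the distribution but does not see the draw. The loss factor $\lambda$ refers to the defending result. Algorithms are deterministic, and output a list of pure strategies with their probabilities.

\begin{definition}[Profile]
The profile of a mixed strategy consists of the numbers
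\begin{gather*}
x_u=\Pr[p_u\ge\lb_u],\qquad y_u=\Pr[p_u\ge\ub_u],\\
z_u=\Pr[p_u<\ub_u\text{ and }p_v\ge\lb_v\text{ for all }v\in N[u]].
\end{gather*}
\end{definition}

By~\eqref{eq:loss}, the profile of a strategy with defending result $\alpha$ satisfies, for all $u\in V$,
\begin{equation}\label{eq:profile}
\begin{gathered}
x_u,y_u,z_u\in[0,1],\qquad y_u+z_u\le x_u,\qquad z_u\le x_v\quad\forall v\in N[u],\\
(g_u-g'_u)(1-x_u)+g'_u(1-y_u-z_u)\le\alpha .
\end{gathered}
\end{equation}

\section{Exact Algorithm for the Isolated Model}

As a warm-up, we show that without sharing the constraints~\eqref{eq:profile} capture the problem under an average budget.

\paragraph{Linear Program.}
Minimize $\alpha$ subject to~\eqref{eq:profile} and
\begin{equation}\label{eq:isobudget}
\sum_{u\in V}\big(\lb_u\,x_u+(\ub_u-\lb_u)\,y_u\big)\le R.
\end{equation}
Since $p_u=r_u$, the term of $u$ is at most $\E r_u$ when $(x,y,z)$ is the profile of a mixed strategy. Hence the optimum $\alpha$ is at most the defending result of every strategy with average budget $R$.

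\paragraph{Rounding.}
Take an optimal solution and draw one uniform $\tau\in(0,1]$. Set
\[
r_u=\begin{cases}
\lb_u&\text{if }\tau\le x_u-y_u,\\
\ub_u&\text{if }x_u-y_u<\tau\le x_u,\\
0&\text{if }x_u<\tau.
\end{cases}
\]
There are at most $2|V|+1$ outcomes, and $\E|r|$ is the left side of~\eqref{eq:isobudget}. The first indicator in~\eqref{eq:loss} vanishes for $\tau\le x_u$. The second vanishes for $\tau\in(x_u-y_u,x_u]$. It also vanishes for $\tau\in(0,z_u]$, because then every $v\in N[u]$ has $\tau\le x_v$. These two intervals are disjoint, as $y_u+z_u\le x_u$. Thus $\E\,\loss_u(r)\le\alpha$ for all $u$, which proves Theorem~\ref{th:isolated}.

\section{Hardness Results}\label{sec:hardness}

All three lower bounds use one kind of network. A defender who knows a hidden labeling can concentrate the resource, so that each target receives either the power it needs or nothing. If no good labeling exists, most targets instead receive little more than the average power.

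\subsection{Label Cover and Sensors}

A Label Cover instance is a biregular bipartite multigraph with sides $A$ and $B$, label sets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_e:\Sigma_B\to\Sigma_A$ for each edge $e$. A labeling $\sigma$ satisfies $e=(a,b)$ if $\pi_e(\sigma(b))=\sigma(a)$. The \emph{value} is the largest fraction of edges satisfied by one labeling. We write $b(e)$ for the endpoint of $e$ in $B$, and $\E_{e\ni a}$ for the average over the edges at $a$. We rely on the following standard result.

\begin{theorem}[\cite{ALM98,Raz98,Fei98}]\label{th:lc}
There is a constant $\nu>0$ such that for every fixed $t\ge1$ it is \NP-hard to distinguish value $1$ from value at most $2^{-\nu t}$. This holds for instances with $|\Sigma_A|=2^t$ and $|\Sigma_B|=7^t$, in which vertices of $A$ have degree $5^t$ and vertices of $B$ have degree $3^t$.
\end{theorem}

Call an instance \emph{$\delta$-mixing} if $\Var_a\big(\E_{e\ni a}f(b(e))\big)\le\delta\,\E_b f(b)^2$ for every $f:B\to\mathbb{R}$, where $a$ and $b$ are uniform. We obtain this property by adding dummy questions, in the spirit of~\cite{FK00}.

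\begin{lemma}\label{lem:mixing}
For every fixed $\delta>0$, it is \NP-hard to distinguish value $1$ from value at most $\delta$ on $\delta$-mixing instances with label sets of constant size.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{th:lc} with $2^{-\nu t}\le\delta$, and let $s=\lceil1/\delta\rceil$. Replace $B$ by $B^s$ and $\Sigma_B$ by $\Sigma_B^s$. For each tuple $(b_1,\dots,b_s)$, position $\ell$ and old edge $e=(a,b_\ell)$, join $a$ to the tuple by an edge that applies $\pi_e$ to the $\ell$-th label. The new instance is biregular, and value $1$ is preserved. Fixing $\ell$ and the other $s-1$ coordinates turns a new labeling into an old one, so the value does not increase.

For $f:B^s\to\mathbb{R}$, let $f_\ell(b)=\E[f\mid b_\ell=b]-\E f$. The functions $f_\ell(b_\ell)$ are projections of $f$ onto mutually orthogonal subspaces, so $\sum_\ell\E f_\ell^2\le\E f^2$. The average of $f-\E f$ over the new edges at $a$ is $\frac1s\sum_\ell\E_{e\ni a}f_\ell(b(e))$, where $e$ ranges over old edges. By Jensen's inequality, its mean square is at most $\frac1s\sum_\ell\E f_\ell^2\le\delta\,\E f^2$.
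\end{proof}

\paragraph{Posts and Sensors.}
Given a Label Cover instance and a finite set $\Omega$, let $R=|B|$. Create a node $(b,j,\omega)$, called a \emph{post}, for all $b\in B$, $j\in\Sigma_B$ and $\omega\in\Omega$. Posts have thresholds and values $0$. We join them by a path of weight-$0$ edges to make the network connected.

All other nodes are \emph{sensors}. A sensor is specified by a vertex $a\in A$, a sequence $e_1,\dots,e_m$ of edges at $a$, and a nonempty set $S(i)\subseteq\Omega$ for each $i\in\Sigma_A$. It is joined to the post $(b,j,\omega)$ with weight
\[
\frac1m\,\big|\{\ell: b(e_\ell)=b\text{ and }\omega\in S(\pi_{e_\ell}(j))\}\big|,
\]
whenever this number is positive.

For a pure strategy $r$, an edge $e$, a label $i\in\Sigma_A$ and a set $I\subseteq\Omega$, define
\[
Y(e,i,I)=\sum_{j:\pi_e(j)=i}\ \sum_{\omega\in I}r_{(b(e),j,\omega)},\qquad
M_e=\sum_iY(e,i,\Omega),\qquad \mu=\frac{|r|}{R}.
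\]
Here $M_e$ is the total resource on the posts of $b(e)$, so $\E M_e\le\mu$ for a uniform edge $e$. The power that a sensor receives from the posts is
\[
P=\frac1m\sum_{\ell=1}^m\sum_iY(e_\ell,i,S(i)).
\]

\paragraph{The Intended Strategy.}
Suppose that $\sigma$ satisfies every edge. Draw $\omega\in\Omega$ uniformly, and put one unit on $(b,\sigma(b),\omega)$ for every $b\in B$. This strategy has strict budget $R$, and every sensor receives
\begin{equation}\label{eq:yes}
P=\one[\omega\in S(\sigma(a))].
\end{equation}

\paragraph{A Variance Bound.}
Call a random sensor with a fixed $m\ge2$ \emph{regular} if
\begin{itemize}
\item $a$ is uniform, and given $a$ the edges $e_\ell$ are uniform at $a$ and pairwise independent;
\item $S$ is independent of $(a,e_1,\dots,e_m)$, and the sets $S(i)$ are pairwise independent.
\end{itemize}
The next lemma says that without a good labeling, the contributions of different edges are almost uncorrelated.

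\begin{lemma}\label{lem:variance}
Suppose that the value is at most $\delta$, and fix $r$ and $T>0$. Let $Z$ be a function with $0\le Z(e,i,I)\le Y(e,i,I)$ that vanishes whenever $M_e>T$. For a regular random sensor, put $X_\ell=\sum_iZ(e_\ell,i,S(i))$ and $Q=\frac1m\sum_\ell X_\ell$. Then
\[
\E\big(Q-\E[Q\mid a]\big)^2\le\frac{\E X_1^2}{m}+\delta T^2 .
\]
\end{lemma}

\begin{proof}
Expanding the conditional variance of $Q$, it suffices to show $\E_a\Cov(X_1,X_2\mid a)\le\delta T^2$. Fix $e_1$ and $e_2$. Terms of $X_1$ and $X_2$ with different labels $i$ are independent, so
\[
\E_S[X_1X_2]\le\E_SX_1\cdot\E_SX_2+W,\qquad
W=\one[M_{e_1},M_{e_2}\le T]\sum_iY(e_1,i,\Omega)\,Y(e_2,i,\Omega).
\]
As $e_1$ and $e_2$ are independent given $a$, we get $\E_a\Cov(X_1,X_2\mid a)\le\E W$.

Now build a random labeling. Give each $b$ the label $j$ with probability proportional to $\sum_\omega r_{(b,j,\omega)}$, or any label if its posts are empty. For each $a$, pick a uniform edge $e_2$ at $a$, draw a fresh label for $b(e_2)$ in the same way, and give $a$ its image under $\pi_{e_2}$. Given $e_2$, an edge $e_1$ at $a$ is satisfied with probability at least $W/T^2$. Hence $\E W\le\delta T^2$.
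\end{proof}

\subsection{The Two Trade-off Curves}

Both curves follow from a single gap statement.

\begin{lemma}[Gap Lemma]\label{lem:gap}
Fix $c\in\{1,2\}$, a finite nonempty set $\mathcal{Q}\subset(0,1)$ of rationals, and $\eta\in(0,1)$. There is $\delta>0$ such that $\delta$-mixing instances with constant-size label sets can be mapped in polynomial time to defending instances, single threshold if $c=1$, with the following properties.
\begin{enumerate}
\item If the value is $1$, some mixed strategy with strict budget $R$ has defending result at most $1$.
\item If the value is at most $\delta$, then for every $q\in\mathcal{Q}$, every mixed strategy has defending result at least
\[
\frac{1-\eta}{1-q}\cdot\Pr\Big[\,|r|\le(1-\eta)\frac{cR}{q}\,\Big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=c/\min\mathcal{Q}$, $H=\lceil50K/\eta^3\rceil$ and $\delta=H^{-4H}$. Choose $\Omega$ so that $q|\Omega|/c$ is an integer for all $q\in\mathcal{Q}$.

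\medskip\noindent\textbf{Reduction.}
For $q\in\mathcal{Q}$ and $h\in\{1,\dots,H\}$, a \emph{gadget} of type $(q,h)$ consists of $c$ sensors. They have the same vertex $a$ and the same edges $e_1,\dots,e_m$, where $m=H^{2h-1}$. Their maps $S_1,\dots,S_c$ are such that, for each $i$, the sets $S_1(i),\dots,S_c(i)$ are disjoint and have size $q|\Omega|/c$. We create $HR$ copies of every possible gadget. Since $m$, $|\Omega|$ and the label sets have constant size, the network has polynomial size.

The first sensor of a gadget is its \emph{target}, and has $g=g'=1/(1-q)$. If $c=1$, it has $\lb=\ub=1$. If $c=2$, it has $\lb=0$ and $\ub=1$, and a weight-$0$ edge joins it to the second sensor, which has $\lb=\ub=1$ and $g=g'=0$. In both cases the target is safe exactly when some sensor of the gadget has power at least $1$. Otherwise its loss is $1/(1-q)$.

\medskip\noindent\textbf{Completeness.}
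By~\eqref{eq:yes} and disjointness, the intended strategy keeps each target of type $(q,h)$ safe with probability $q$. Its defending result is therefore $1$.

\medskip\noindent\textbf{Soundness.}
Fix $q$, and fix a pure strategy $r$ with $\mu\le(1-\eta)c/q$. In particular $\mu\le K$. Choose $h$ uniformly, and then a uniform gadget of type $(q,h)$. We show that its target is safe with probability at most $\eta$.

Consider the first sensor of the gadget; the argument for the second is identical. Given $h$, this sensor is regular, and each $S(i)$ contains each $\omega$ with probability $q/c$. Put $T=H^{2h-2}$, so that $m=HT$. Call an edge $e$ \emph{light} if $M_e\le T$, \emph{medium} if $T<M_e\le H^2T$, and \emph{heavy} otherwise. If the sensor has power at least $1$, one of four events occurs.
\begin{enumerate}
\item \emph{Some $e_\ell$ is heavy.} By Markov's inequality and a union bound, this has probability at most $mK/(H^2T)=K/H$.

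\item \emph{The sensor itself holds at least $\eta/3$.} Given $h$, it is uniform among at least $HR$ nodes, so it holds at most $K/H$ in expectation. The probability is at most $3K/(\eta H)$.

\item \emph{The medium edges contribute at least $\eta/3$ to $P$.} Given $h$, their expected contribution is at most $\E\big[M_e\one[H^{2h-2}<M_e\le H^{2h}]\big]$. These ranges are disjoint for different $h$, so the average over $h$ is at most $K/H$. The probability is again at most $3K/(\eta H)$.

\item \emph{The contribution $Q$ of the light edges is at least $1-2\eta/3$.} Fix $h$. We have
\[
\E[Q\mid a]=\frac qc\,\E_{e\ni a}\big[M_e\one[M_e\le T]\big].
\]
Thus $\E Q\le q\mu/c\le1-\eta$, and mixing gives $\Var(\E[Q\mid a])\le\delta T^2$. Apply Lemma~\ref{lem:variance} with $Z=Y\cdot\one[M_e\le T]$, for which $\E X_1^2\le TK$. We obtain
\[
\Var Q\le\frac{TK}{m}+2\delta T^2\le\frac KH+\frac2{H^4}\le\frac{2K}{H}.
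\]
By Chebyshev's inequality, the probability is at most $18K/(\eta^2H)$.
\end{enumerate}
These bounds sum to at most $25K/(\eta^2H)\le\eta/2$. A gadget has at most two sensors, so the target is safe with probability at most $\eta$.

The distribution of the random target does not depend on $r$. Against any mixed strategy, an attack on it therefore gains in expectation at least the amount stated in the lemma. Some fixed target does as well.
\end{proof}

We now derive the lower bounds. In each case we show that when the value is at most $\delta$, no mixed strategy with budget $kR$ has defending result at most $\lambda$. When the value is $1$, a $(\lambda,k)$-approximation must output such a strategy. Evaluating its output would thus decide the problem of Lemma~\ref{lem:mixing}.

\paragraph{Strict Budget.}
Let $k<c\lambda/(\lambda-1)$. Choose a rational $q\in(1-1/\lambda,1)$ with $k<c/q$. Then choose $\eta$ so small that $k\le(1-\eta)c/q$ and $(1-\eta)/(1-q)>\lambda$. Apply Lemma~\ref{lem:gap} with $\mathcal{Q}=\{q\}$. For a strategy with strict budget $kR$, the probability in the lemma equals $1$, so the defending result exceeds $\lambda$. This proves the lower bound of Theorem~\ref{th:strict}.

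\paragraph{Average Budget.}
Let $s^*=\lambda/(\lambda-1)$ and $k<c\lambda\ln s^*$. For a small rational $\eta$, let $\mathcal{Q}$ consist of the reciprocals of the grid points $1+\eta,1+2\eta,\dots$, up to the first one that is at least $s^*$.

Consider a strategy with defending result at most $\lambda$. For $s\in[0,s^*]$, let $s'$ be the least grid point with $s'\ge s$. Then $s'\le\max\{s,1\}+\eta$, and Lemma~\ref{lem:gap} with $q=1/s'$ gives
\[
\Pr[\mu>(1-\eta)cs]\ \ge\ \Pr[\mu>(1-\eta)cs']\ \ge\ 1-\frac{\lambda}{1-\eta}\Big(1-\frac1{\max\{s,1\}+\eta}\Big).
\]
Now $\E\mu\ge(1-\eta)c\int_0^{s^*}\Pr[\mu>(1-\eta)cs]\,ds$. As $\eta\to0$, the resulting lower bound on $\E\mu$ tends to
\[
c\Big(1+\int_1^{s^*}\Big(1-\lambda+\frac\lambda s\Big)\,ds\Big)=c\lambda\ln s^* .
\]
Hence $\E\mu>k$ for a sufficiently small constant $\eta$. This proves the lower bound of Theorem~\ref{th:average}.

\subsection{Networks of Bounded Degree}

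The networks above have unbounded degree. For $\lambda=1$ we can do without mixing, and use pairwise independence to obtain a gap of $\Omega(H)$ with degree $2^{O(H)}$.

\paragraph{Reduction.}
Fix $H$ and let $\delta=32^{-(H+1)}$. Apply Theorem~\ref{th:lc} with the least $t\ge H$ such that $2^{-\nu t}\le\delta$. Then $t=O(H)$. Let $\Omega=\{0,1\}^H$. A \emph{block of level $h$} is the set of all $\omega\in\Omega$ with a given prefix of length $h$. Identify $\Sigma_A$ with the field $\mathbb{F}_{2^t}$, whose elements we write as $t$-bit strings. Identify the edges at each $a\in A$ with $\mathbb{F}_{5^t}$.

For each level $h\in\{1,\dots,H\}$, let $m=2^h$ and fix distinct $\xi_1,\dots,\xi_m\in\mathbb{F}_{5^t}$. For all $a\in A$, $\beta,\beta'\in\mathbb{F}_{5^t}$ and $\zeta,\zeta'\in\mathbb{F}_{2^t}$, create one sensor. Its edges are $e_\ell=\beta+\beta'\xi_\ell$, and $S(i)$ is the block given by the first $h$ bits of $\zeta+\zeta'i$. It has $\lb=\ub=1$ and $g=g'=1/(1-2^{-h})$.

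A uniform sensor of level $h$ is regular, and each $S(i)$ is a uniform block of level $h$. Every level has $100^t|A|=60^tR$ sensors. A sensor has at most $4^H7^t$ neighbors, and a post has at most $300^tH+2$. Thus the network is single threshold and has maximum degree $2^{O(H)}$.

If the value is $1$, then by~\eqref{eq:yes} the intended strategy has defending result $1$. The other case is covered by the following lemma.

\begin{lemma}\label{lem:levels}
If the value is at most $\delta$, then every pure strategy $r$ satisfies
\[
\sum_{h=1}^H2^h\Pr[\text{a uniform sensor of level $h$ is safe}]\le137\mu+1 .
\]
\end{lemma}

\begin{proof}
Let $\mu_a=\E_{e\ni a}M_e$. At level $h$, with $m=2^h$, apply Lemma~\ref{lem:variance} with $T=m^2$ and $Z=Y\cdot\one[Y\le m,\ M_e\le m^2]$. Note that $\E[Q\mid a]\le\mu_a/m$. If the sensor is safe, one of the following occurs:
\begin{enumerate}
\item[(i)] the sensor itself holds at least $1/2$;
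\item[(ii)] $\mu_a>m/4$;
\item[(iii)] $Q\ne P$;
\item[(iv)] $Q-\E[Q\mid a]\ge1/4$.
\end{enumerate}
Event (i) has probability at most $2\mu/60^t$, so it contributes at most $\mu$ to the weighted sum. Event (ii) contributes at most $8\mu$, because $\sum_h2^h\one[2^h<4\mu_a]\le8\mu_a$.

Write $M=M_{e_1}$ and $Y_i=Y(e_1,i,S(i))$. A union bound gives
\[
\Pr[\text{(iii)}]\le m\Pr[M>m^2]+m\sum_i\Pr[Y_i>m].
\]
Lemma~\ref{lem:variance} gives $\Pr[\text{(iv)}]\le16(\E X_1^2/m+\delta m^4)$. By pairwise independence of the sets $S(i)$,
\[
\E X_1^2\le\E\big[(M/m)^2\one[M\le m^2]\big]+\sum_i\E\big[Y_i^2\one[Y_i\le m]\big].
\]
Combining these bounds,
\begin{equation}\label{eq:three}
m\Pr[\text{(iii) or (iv)}]\le16\,\E\min\Big\{m^2,\frac{M^2}{m^2}\Big\}+16\sum_i\E\min\{m^2,Y_i^2\}+16\,\delta m^5 .
\end{equation}

We sum~\eqref{eq:three} over $h$. Let $\chi(s)=\min\{s,1/s\}$, with $\chi(0)=0$. If a nonnegative sequence satisfies $s_{h+1}\le s_h/2$, then $\sum_h\chi(s_h)\le4$, since the terms on either side of $1$ are bounded by a geometric series.

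For the first term, $\min\{m^2,M^2/m^2\}=M\chi(M/4^h)$. It therefore contributes at most $64\,\E M\le64\mu$.

For the second term, fix $e=e_1$ and $i$, and let $I_h(\omega)$ be the block of level $h$ containing $\omega$. Summing over the $m$ blocks $I$ of level $h$,
\[
\E_S\min\{m^2,Y_i^2\}=\frac1m\sum_I\min\{m^2,Y(e,i,I)^2\}
=\sum_{\omega}Y(e,i,\{\omega\})\,\chi\Big(\frac{Y(e,i,I_h(\omega))}{2^h}\Big).
\]
The blocks $I_h(\omega)$ shrink as $h$ grows, so the argument of $\chi$ at least halves at each step. The sum over $h$ is thus at most $4Y(e,i,\Omega)$, and the sum over $h$ and $i$ is at most $4M_e$. The second term also contributes at most $64\mu$.

The third term contributes at most $32^{H+1}\delta=1$. The total is at most $(1+8+64+64)\mu+1$.
\end{proof}

A mixed strategy with defending result at most $1$ keeps each sensor of level $h$ safe with probability at least $2^{-h}$. If the value is at most $\delta$, taking expectations in Lemma~\ref{lem:levels} shows that it has $\E|r|\ge(H-1)R/137$. So a $(1,k)$-approximation with $k<(H-1)/137$, under either budget rule, decides the problem of Theorem~\ref{th:lc}. For large $\Delta$ we can take $H=\Omega(\log\Delta)$ while keeping all degrees at most $\Delta$. This proves the lower bound of Theorem~\ref{th:log}.

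\section{Resource Augmentation Algorithms}\label{sec:algorithms}

In this section we match the lower bounds. In the single threshold model the loss does not depend on $g'_u$, so we set $g'_u=0$ whenever $c=1$.

\subsection{Rounding with One Random Number}

\paragraph{Layers.}
A \emph{requirement} is a pair $(u,\theta)$ with $\theta\in\{\lb_u,\ub_u\}$. The \emph{breakpoints} of a node $v$ are $0$ and the numbers $\theta/w_{uv}$, for all requirements $(u,\theta)$ with $u\in N[v]$ and $w_{uv}>0$. A \emph{layer} of $v$ is an interval $J$ between consecutive breakpoints, and $d_J$ is its length. Layers of different nodes are regarded as distinct. A pure strategy fills the fraction $f_J(r)=|J\cap[0,r_v]|/d_J$ of the layer.

For a requirement $(u,\theta)$, let $\kappa_J^{u,\theta}=w_{uv}d_J$ if $J$ is a layer of some $v\in N[u]$ and $w_{uv}\max J\le\theta$. Otherwise let $\kappa_J^{u,\theta}=0$. By the choice of breakpoints,
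\begin{equation}\label{eq:layers}
\sum_J\kappa_J^{u,\theta}f_J(r)=\sum_{v\in N[u]}\min\{\theta,w_{uv}r_v\},
\qquad \sum_J\kappa_J^{u,\theta}\le D\theta .
\end{equation}

\paragraph{Linear Program.}
With a variable $f_J\in[0,1]$ for each layer, minimize $\alpha$ subject to~\eqref{eq:profile} and
\begin{align*}
\textstyle\sum_Jd_Jf_J&\le R,\\
\textstyle\sum_J\kappa_J^{u,\lb_u}\min\{f_J,x_u\}&\ge\lb_u\,x_u,\qquad\forall u\in V,\\
\textstyle\sum_J\kappa_J^{u,\ub_u}\min\{f_J,y_u\}&\ge\ub_u\,y_u,\qquad\forall u\in V.
\end{align*}
Replacing each minimum by a variable bounded above by both arguments gives an LP of polynomial size.

A mixed strategy with average budget $R$ yields a feasible solution, namely its profile together with $f_J=\E f_J(r)$. The budget constraint holds because $\sum_Jd_Jf_J(r)\le|r|$. For the other constraints, let $s=\Pr[p_u\ge\theta]$. On the event $p_u\ge\theta$, the first sum in~\eqref{eq:layers} is at least $\theta$. Also $\E\big[f_J(r)\one[p_u\ge\theta]\big]\le\min\{f_J,s\}$. Together these give $\sum_J\kappa_J^{u,\theta}\min\{f_J,s\}\ge\theta s$.

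Hence the optimum $\alpha$ is a lower bound on the defending result under both budget rules. Fix an optimal solution.

\paragraph{Rounding and Feasibility.}
Let $\varphi$ be one of the two nondecreasing functions
\[
\varphi_1(s)=s,\qquad \varphi_2(s)=2\min\{s,1\}\cdot\one\big[s\ge\tfrac1{2D}\big].
\]
For $\tau\in(0,1]$, define a pure strategy $r^\tau$ by $r^\tau_v=\sum_Jd_J\,\varphi(cf_J/\tau)$, where $J$ ranges over the layers of $v$.

\begin{lemma}\label{lem:round}
For either choice of $\varphi$ and every node $u$,
\[
\loss_u(r^\tau)\le(g_u-g'_u)\,\one[\tau>x_u]+g'_u\,\one[\tau>y_u+z_u].
\]
\end{lemma}

\begin{proof}
Let $(\theta,s)$ be $(\lb_u,x_u)$ or $(\ub_u,y_u)$. We claim that $s\ge\tau/c$ implies $p_u(r^\tau)\ge\theta$. Dividing the LP constraint by $s$ gives
\[
\sum_J\kappa_J^{u,\theta}\min\{cf_J/\tau,1\}\ \ge\ \sum_J\kappa_J^{u,\theta}\min\{f_J/s,1\}\ \ge\ \theta .
\]
Since $p_u(r^\tau)\ge\sum_J\kappa_J^{u,\theta}\varphi(cf_J/\tau)$, the claim follows for $\varphi_1$. By~\eqref{eq:layers}, the layers with $cf_J/\tau<1/(2D)$ contribute at most $\theta/2$ to the left side. The function $\varphi_2$ doubles all other terms, so the claim follows for $\varphi_2$ as well.

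If $\tau\le x_u$, the claim shows that the first indicator in~\eqref{eq:loss} vanishes. For $c=1$ we are done, as $g'_u=0$. Let $c=2$ and $\tau\le y_u+z_u$. If $y_u\ge\tau/2$, then $p_u\ge\ub_u$. Otherwise $x_v\ge z_u\ge\tau/2$, and hence $p_v\ge\lb_v$, for all $v\in N[u]$. In both cases the second indicator vanishes.
\end{proof}

When $\tau$ is random, we round it up to the next number in the set $\{1\}\cup\{x_u,\,y_u+z_u:u\in V\}$. This leaves the bound of Lemma~\ref{lem:round} unchanged and does not increase $|r^\tau|$. The mixed strategies below thus have at most $2|V|+1$ outcomes, which can be listed in polynomial time.

\paragraph{Strict Budget.}
Use $\varphi_1$ and the fixed value $\tau=1-1/\lambda$. Then $|r^\tau|\le cR/\tau=c\lambda R/(\lambda-1)$. For $s\le1$ we have $\one[\tau>s]\le\lambda(1-s)$. By Lemma~\ref{lem:round} and~\eqref{eq:profile}, the defending result is at most $\lambda\alpha$. This completes the proof of Theorem~\ref{th:strict}.

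\paragraph{Average Budget.}
Use $\varphi_1$ and draw $\tau$ uniformly from $[1-1/\lambda,1]$. Now $\Pr[\tau>s]\le\lambda(1-s)$ for $s\le1$, so the defending result is again at most $\lambda\alpha$. Moreover,
\[
\E|r^\tau|\le\lambda\int_{1-1/\lambda}^1\frac{cR}{\tau}\,d\tau=c\lambda\ln\frac\lambda{\lambda-1}\cdot R .
\]
This completes the proof of Theorem~\ref{th:average}.

\paragraph{No Extra Loss under an Average Budget.}
Use $\varphi_2$ and draw $\tau$ uniformly from $(0,1]$. The defending result is at most $\alpha$. For every $f>0$,
\[
\int_0^1\varphi_2(cf/\tau)\,d\tau\le2cf+\int_{cf}^{2Dcf}\frac{2cf}{\tau}\,d\tau=2cf\,(1+\ln(2D)).
\]
Hence $\E|r^\tau|\le2c(1+\ln(2D))R$, which gives the first algorithm of Theorem~\ref{th:log}.

\subsection{No Extra Loss under a Strict Budget}

The last strategy occasionally spends far more than its average. In the single threshold model we avoid this by defending each rarely defended target from a single node. Write $\theta_u=\lb_u=\ub_u$. Nodes with $\theta_u=0$ are always safe, so below $u$ ranges over the nodes with $\theta_u>0$.

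\paragraph{Linear Program.}
An \emph{item} is a pair $(v,t)$, where $t\in(0,4R]$ is a breakpoint of $v$. Its cost is $t$, and it \emph{covers} $u$ if $u\in N[v]$ and $w_{uv}t\ge\theta_u$. Let $L=\lceil\log_2(4D)\rceil$ and $\Lambda=8(L+1)$. With variables $x_u\in[0,1]$, $\bar r_v\ge0$ and $\psi_{v,t}\in[0,2]$, minimize $\alpha$ subject to
\begin{gather*}
|\bar r|\le R,\qquad\sum_{(v,t)}t\,\psi_{v,t}\le\Lambda R,\\
g_u(1-x_u)\le\alpha,\qquad p_u(\bar r)\ge\theta_ux_u,\qquad
\sum_{(v,t)\text{ covers }u}\psi_{v,t}\ge2x_u\qquad\forall u.
\end{gather*}

\begin{lemma}
The optimum $\alpha$ is at most the defending result of every mixed strategy with strict budget $R$.
\end{lemma}

\begin{proof}
First consider a pure strategy $r$ with $|r|\le R$. For each $v$ and each $h=0,\dots,L$, add mass $8\cdot2^{-h}$ to the most expensive item $(v,t)$ with $t\le2^hr_v$, if there is one. The resulting vector $\psi(r)$ has cost at most $\Lambda R$.

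We show that if $p_u(r)\ge\theta_u$, then the items covering $u$ have mass at least $2$. The numbers $s_v=w_{uv}r_v/\theta_u$, for $v\in N[u]$, sum to at least $1$. Discard the nodes with $s_v<1/(4D)$, and those with $w_{uv}<\theta_u/(4R)$. Each group contributes at most $1/4$, the second because $|r|\le R$. So the remaining nodes satisfy $\sum_v\min\{s_v,1\}\ge1/2$.

For a remaining $v$, let $h\ge0$ be least with $2^hs_v\ge1$. Then $h\le L$ and $2^{-h}\ge\min\{s_v,1\}/2$. The pair $(v,\theta_u/w_{uv})$ is an item of cost at most $2^hr_v$. Hence the item chosen for $v$ and $h$ covers $u$, and it receives mass at least $4\min\{s_v,1\}$. The total is at least $2$.

For a mixed strategy, take $x_u=\Pr[p_u\ge\theta_u]$, $\bar r=\E r$ and $\psi_{v,t}=\min\{2,\E\psi_{v,t}(r)\}$. The cap preserves the covering constraints because $2x_u\le2$.
\end{proof}

\paragraph{Rounding.}
We group items by cost, as in the rounding of Shmoys and Tardos~\cite{ST93}. Let $N$ be the least prime exceeding twice the number of items. In an optimal solution, round each $\psi_{v,t}$ up to a multiple of $1/N$. The cost of $\psi$ becomes at most $(\Lambda+2)R$.

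Arrange the items along $[0,N)$, starting from $0$, in order of nonincreasing cost. Item $(v,t)$ occupies a half-open interval of length $\psi_{v,t}$. Draw $\beta,\beta'\in\{0,\dots,N-1\}$ independently and uniformly, and form the points
\[
\ell+\frac{(\beta+\beta'\ell)\bmod N}{N},\qquad \ell=0,\dots,N-1 .
\]
These points are pairwise independent. Start from the allocation $2\bar r$, and for each point that hits an item $(v,t)$, add $t$ units at $v$. This mixed strategy has $N^2$ equally likely outcomes.

\paragraph{Budget and Defending Result.}
Point $0$ adds at most $4R$. Suppose that point $\ell\ge1$ hits an item. Then $[\ell-1,\ell)$ is completely occupied by items that are at least as expensive, so the point adds at most the fractional cost of that interval. Every outcome therefore uses at most $2R+4R+(\Lambda+2)R=O(\log\Delta)\cdot R$.

If $x_u\ge1/2$, then $2\bar r$ alone makes $u$ safe. Otherwise, let $C$ be the number of points that hit an item covering $u$. It is a sum of pairwise independent indicators, with mean $s\ge2x_u$. For $x_u>0$, the Cauchy--Schwarz inequality gives
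\[
\Pr[C>0]\ \ge\ \frac{s^2}{\E C^2}\ \ge\ \frac{s}{1+s}\ \ge\ \frac{2x_u}{1+2x_u}\ \ge\ x_u .
\]
Thus every $u$ is safe with probability at least $x_u$, and the defending result is at most $\alpha$. This completes the proof of Theorem~\ref{th:log}.

\section{Conclusion}

Assuming $\mathsf{P}\ne\mathsf{NP}$, we determined how much resource an efficient defender needs to come within a fixed factor $\lambda>1$ of the best randomized defender. The answer is exact for the single threshold and general models under both budget rules, and the two models always differ by a factor of $2$. Under an average budget, the isolated model needs no augmentation at all.

Two questions about strict budgets remain open. For the general model with $\lambda=1$, our $\Omega(\log\Delta)$ lower bound applies, but we have no matching algorithm. Our rounding for strict budgets does not defend all neighbors of a node at the same time. For the isolated model, we do not know the optimal trade-off between resource and loss.

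\begin{thebibliography}{FGRW12}

\bibitem[ALM+98]{ALM98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.

\bibitem[APM23]{APM23}
A.~Aghajan, K.~Paarporn, and J.~R. Marden. The defense of networked targets in General Lotto games. arXiv:2306.06485, 2023.

\bibitem[BCM11]{BCM11}
S.~Bhattacharya, V.~Conitzer, and K.~Munagala. Approximation algorithm for security games with costly resources. In \emph{WINE}, 2011.

\bibitem[BLY+21]{BLY21}
R.~Bai, H.~Lin, X.~Yang, X.~Wu, M.~Li, and W.~Jia. Defending against contagious attacks on a network with resource reallocation. In \emph{AAAI}, 2021.

\bibitem[BLY+22]{BLY22}
R.~Bai, H.~Lin, X.~Yang, X.~Wu, M.~Li, and W.~Jia. Mixed strategies for security games with general defending requirements. In \emph{IJCAI}, pages 46--52, 2022.

\bibitem[DFHS08]{DFHS08}
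E.~D. Demaine, U.~Feige, M.~Hajiaghayi, and M.~R. Salavatipour. Combination can be hard: Approximability of the unique coverage problem. \emph{SIAM J. Comput.}, 38(4), 2008.

\bibitem[Fei98]{Fei98}
U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.

\bibitem[FGRW12]{FGRW12}
V.~Feldman, V.~Guruswami, P.~Raghavendra, and Y.~Wu. Agnostic learning of monomials by halfspaces is hard. \emph{SIAM J. Comput.}, 41(6), 2012.

\bibitem[FK00]{FK00}
U.~Feige and J.~Kilian. Two-prover protocols---low error at affordable rates. \emph{SIAM J. Comput.}, 30(1), 2000.

\bibitem[GAV15]{GAV15}
J.~Gan, B.~An, and Y.~Vorobeychik. Security games with protection externalities. In \emph{AAAI}, 2015.

\bibitem[Har08]{Har08}
S.~Hart. Discrete Colonel Blotto and General Lotto games. \emph{Int. J. Game Theory}, 36, 2008.

\bibitem[KCP10]{KCP10}
D.~Korzhyk, V.~Conitzer, and R.~Parr. Complexity of computing optimal Stackelberg strategies in security resource allocation games. In \emph{AAAI}, 2010.

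\bibitem[LTW20]{LTW20}
M.~Li, L.~Tran-Thanh, and X.~Wu. Defending with shared resources on a network. In \emph{AAAI}, 2020. arXiv:1911.08196.

\bibitem[LV92]{LV92}
J.-H. Lin and J.~S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. In \emph{STOC}, 1992.

\bibitem[Raz98]{Raz98}
R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.

\bibitem[SP26]{SP26}
F.~Shojaeighadikolaei and K.~Paarporn. Networked multi-resource defense capabilities in a General Lotto game. arXiv:2608.28732, 2026.

\bibitem[ST93]{ST93}
D.~B. Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Math. Program.}, 62, 1993.

\bibitem[WS11]{WS11}
D.~P. Williamson and D.~B. Shmoys. \emph{The Design of Approximation Algorithms}. Cambridge University Press, 2011.

\bibitem[XA20]{XA20}
W.~Xie and S.~Ahmed. Bicriteria approximation of chance-constrained covering problems. \emph{Oper. Res.}, 68(2), 2020.

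\end{thebibliography}

\end{document}
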